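# A Reverse Oracle Inequality for Estimation After Model Selection, with a Two-Sided Error Formula for Sparse Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to estimate a signal is to choose a linear model by an information criterion and then fit it by least squares. Cramér-Rao-type bounds for this procedure either assume a form of unbiasedness that it lacks or require its bias function. We prove lower bounds that need neither. In white Gaussian noise, for every family of models, every penalty and every signal, the variance of the estimated signal is at least a universal constant times the noise variance times the expected selected dimension. A reverse oracle inequality follows: the mean-squared error (MSE) is always at least a universal multiple of the MSE of the best fixed model. We show that this multiple cannot be one. For sparse vector estimation with bounded sparse eigenvalues, we determine the MSE up to constant factors, for every parameter vector and every penalty. It is the missed energy plus the noise variance times the sum of the expected support size and the entropy of the selected support. The proofs combine Gaussian transport with a comparison of mutual information at two signal-to-noise ratios.

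**Index Terms.** Estimation after model selection, oracle inequalities, selective Cramér-Rao bound, information criteria, sparse vector estimation.

## I. Introduction

Subset regression, order selection, line spectral estimation and low-rank denoising are often carried out in two steps. A penalized goodness-of-fit criterion picks a model, and the parameters of that model are fitted to the same data [3]. The usual benchmark for the result is an oracle that knows which model is best. Oracle inequalities show that a well-chosen penalty does not perform much worse than this benchmark [4], [5]. They do not show that the benchmark is a lower bound.

The same difficulty affects Cramér-Rao bounds (CRBs). Sando, Mitra and Stoica [2] average the CRBs of the candidate models over the selection probabilities. We call their bound the SMS-CRB. Meir and Routtenberg [1] derive a selective CRB that also accounts for missed parameters and for conditioning on the selection. Its unbiased version can exceed the actual MSE of the two-step estimator [1, Sec. V-B]. Its general version requires the conditional bias of that estimator and the gradient of this bias.

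This leaves two questions. Must the two-step estimator pay for each parameter it selects, whatever its bias? Do the selection probabilities determine its MSE outside the asymptotic region?

### A. Summary of results

Let $\pi_k$ be the probability of selecting model $k$, let $d_k$ be its dimension, and let $R_k$ be the MSE of least squares in that fixed model. We prove that

$$\mathrm{MSE}\ \ge\ \frac1{2000}\sum_k\pi_kR_k\ \ge\ \frac1{2000}\min_kR_k .$$

There is no condition on the number of models, their geometry, the penalty or the signal, and no candidate model needs to be correct. The factor $1/2000$ cannot be replaced by one. However, the term $\sigma^2\sum_k\pi_kd_k$ is a lower bound with leading constant one when the missed energy is small relative to it. We also obtain an exponential lower-tail bound.

These results follow from an inequality that bounds the variance from below through the mutual information carried by any random vector in the selected model. For sparse vector estimation with bounded sparse eigenvalues, the same inequality gives

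$$\mathrm E\|\hat\theta-\theta\|^2\ \asymp\ \sum_k\pi_k\Big(\|\theta_{\Lambda_k^c}\|^2+\sigma^2|\Lambda_k|+\sigma^2\log\frac1{\pi_k}\Big),$$

where the $\Lambda_k$ are the candidate supports.

### B. Related works

Besides [1] and [2], post-selection CRBs have been derived through model misspecification [9]. These also rest on an unbiasedness condition.

Shibata [7] and Li [8] study families that satisfy a summability condition on the risks $R_k$. In such families all losses are uniformly close to their expectations, so asymptotically no selection rule beats the oracle. This argument fails for rich families, where some rules beat the oracle by an unbounded factor. Birgé and Massart [6] show that penalties below a minimal level cause a large risk in important families. Tibshirani and Rosset [11, Remark 2] note that beating the oracle is not excluded in principle.

For subset selection, the degrees of freedom are at least the expected selected dimension [10], [11]. This bounds the covariance of the estimate with the data. By Cauchy-Schwarz, it gives only the variance bound $\sigma^2(\sum_k\pi_kd_k)^2/N$, which vanishes as the sample size $N$ grows with the selected dimension fixed. The pointwise lower bounds in [12]-[14] concern convex constraints or penalties.

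The closest precedent for the entropy term is due to Russo and Zou [15, Prop. 3]. For the largest of independent Gaussian observations, they bound the selected squared error above and below by affine functions of the selection entropy. They also treat threshold rules. Our upper bound for sparse vectors is a standard argument of the same kind.

Our tools are Talagrand's transport inequality [16] and the relation between mutual information and minimum MSE [17]. Related information-theoretic methods for Gaussian transport and Gaussian width appear in the work of Liu [18] and Zadik [19].

### C. Organization and notations

Section II describes the model. Section III states the general bounds, and Section IV treats sparse vectors. Section V gives examples, and Section VI concludes. The main proofs are in the appendices.

The Euclidean norm is $\|\cdot\|$. For a random vector $y$, we write $[\![y]\!]=(\mathrm E\|y\|^2)^{1/2}$. The standard Gaussian law is $\gamma$, and its scalar density is $\phi$. The symbols $g,g'$ denote standard Gaussian vectors, drawn afresh at each use and independent of the other variables. Mutual information is $I(\cdot\,;\cdot)$ and relative entropy is $\mathrm{KL}$. Logarithms are natural, and $0\log(1/0)=0$. For an orthogonal projection $P$, its complement is $P^\perp$.

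## II. Estimation After Model Selection

We observe

$$x=s+w,\qquad w\sim\mathcal N(0,\sigma^2I_N),$$

where $s\in\mathbb R^N$ is deterministic and unknown. The candidate models are subspaces $S_1,\dots,S_K$, with dimensions $d_k$ and orthogonal projections $P_k$.

**Definition 1.** A *generalized information criterion* (GIC) rule with penalties $\tau_1,\dots,\tau_K\in\mathbb R$ selects

$$\hat k\in\arg\min_k\big\{\|P_k^\perp x\|^2+\tau_k\big\},$$

with ties resolved by the smallest index. Following [1], we call $\hat s=P_{\hat k}x$ the *maximum selected likelihood* (MSL) estimator.

This includes AIC and MDL with known variance, best subset selection of a fixed size, and structured penalties. We put $\pi_k=\Pr(\hat k=k)$ and $R_k=\|P_k^\perp s\|^2+\sigma^2d_k$.

The proofs use only the following property.

**Definition 2.** Let $\mathrm{pen}:\mathbb R^N\to[0,\infty]$ be finite somewhere, and let $\hat s(x)$ be a measurable global minimizer of $\|x-u\|^2+\mathrm{pen}(u)$ over $u$. A measurable family of orthogonal projections $P(x)$ is *free* for $\hat s$ if

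$$\mathrm{pen}(\hat s(x)+u)\le \mathrm{pen}(\hat s(x))\quad\text{for all }x\text{ and all }u\in\operatorname{range}P(x).$$

To put a GIC rule in this form, shift the penalties to be nonnegative and set $\mathrm{pen}(u)=\min\{\tau_k:u\in S_k\}$, with $\min\emptyset=\infty$. The two minimization problems have the same value, which forces $\mathrm{pen}(\hat s)=\tau_{\hat k}$. Hence $P(x)=P_{\hat k}$ is free.

The same reasoning covers a continuum of subspaces, such as sinusoids with unknown frequencies, whenever a measurable minimizer exists. It also covers rank-penalized matrix estimation, where the free directions are the matrices whose columns lie in the fitted column space.

Write $P=P(x)$ and $\hat d=\operatorname{rank}P$. Define

$$\mathrm{MSE}=\mathrm E\|\hat s-s\|^2,\qquad \mathrm{Var}=\mathrm E\|\hat s-\mathrm E\hat s\|^2,\qquad D=\sigma^2\,\mathrm E\hat d,$$

$$\mathrm{MSSE}=\mathrm E\|P(\hat s-s)\|^2,\qquad B=\mathrm E\|P^\perp(\hat s-s)\|^2 .$$

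The MSSE is the signal-domain counterpart of the mean-squared-selected-error of [1], and $B$ is the missed energy. They satisfy

$$\mathrm{Var}\le\mathrm{MSE}=\mathrm{MSSE}+B. \tag{1}$$

For a GIC rule, $B=\sum_k\pi_k\|P_k^\perp s\|^2$ and $B+D=\sum_k\pi_kR_k$. Thus $B+D$ is the MSE that would result from drawing the model from $\pi$ independently of the data.

## III. Selective Bounds Without Unbiasedness

Throughout this section, $\hat s$ and $P$ are as in Definition 2.

### A. A coupling inequality

The first lemma strengthens the cyclical monotonicity familiar from optimal transport [20] by a quadratic term in the free directions.

**Lemma 1.** Let $z$ and $y$ be square-integrable random vectors with the same law and any joint distribution. For every $c\in\mathbb R^N$,

$$\mathrm E\|P(z)(y-z)\|^2\le2\,\mathrm E\big[(\hat s(z)-c)^T(z-y)\big]. \tag{2}$$

*Proof:* See Appendix A.

If $\hat s$ has small variance, then (2) limits how far the data can be moved along the selected model without changing their law. We obtain lower bounds by constructing such moves.

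### B. The information bound

**Theorem 1.** Let $v$ be any random vector, jointly distributed with $x$, such that $P(x)v=v$ and $0<\mathrm E\|v\|^2<\infty$. Then

$$\mathrm{Var}\ \ge\ \frac{\sigma^2}{1568}\,\frac{I(v;v+g)^3}{(\mathrm E\|v\|^2)^2}. \tag{3}$$

*Proof:* See Appendix B.

For a GIC rule, the law of $v$ can be any mixture $\sum_k\pi_k\nu_k$ with $\nu_k$ supported on $S_k$. The bound therefore depends on the signal and the penalty only through the selection probabilities. Example 2 shows that the cubic form of (3) cannot be improved in the setting of Definition 2.

### C. The dimension bound and the reverse oracle inequality

**Theorem 2.** For every signal $s$,

$$\mathrm{Var}\ \ge\ D/1980, \tag{4}$$

$$\mathrm{MSSE}\ \ge\ D-45\,B^{1/4}D^{3/4}, \tag{5}$$

$$\mathrm E\exp\big(10^{-6}\,\hat d-\|\hat s-s\|^2/\sigma^2\big)\le1. \tag{6}$$

*Proof:* See Appendix C.

By Markov's inequality, (6) implies that $\|\hat s-s\|^2\ge\sigma^2(10^{-6}\hat d-u)$ with probability at least $1-e^{-u}$, for every $u>0$.

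**Corollary 1 (reverse oracle inequality).** For every GIC rule and every signal,

$$\mathrm{MSE}\ \ge\ \frac1{2000}\sum_k\pi_kR_k\ \ge\ \frac1{2000}\min_kR_k .$$

*Proof:* By (1) and (4), $B+D\le1981\,\mathrm{MSE}$. ∎

### D. Special cases and relation with CRB-type bounds

*1) The SMS-CRB.* The CRB of the $k$th linear model contributes $\sigma^2d_k$ to the signal error. Thus $D$ is the signal-domain trace of the SMS-CRB, with the sum extended to underfitted models. When $B=0$, (5) gives $\mathrm{MSE}\ge D$. It also gives $\mathrm{MSSE}\ge(1-o(1))D$ whenever $B/D\to0$, uniformly over all families and penalties. With arbitrary underfitting, (4) preserves the bound up to a universal factor.

*2) Nested or orthogonal models.* If the $P_k$ commute, an elementary argument gives $\mathrm{MSE}\ge D$. Use a common eigenbasis and condition on all coordinates except $x_m$. Up to a null set, coordinate $m$ is omitted exactly when $|x_m|<c$, for some $c\in[0,\infty]$.

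Truncation to an interval does not increase a Gaussian variance. The truncated mean of $x_m$ is odd in $s_m$, and its derivative is the truncated variance divided by $\sigma^2$. Hence this mean lies between $0$ and $s_m$, and $\mathrm E[w_m^2\mid |x_m|<c]\le\sigma^2+s_m^2$.

If $p$ is the conditional probability of selecting $m$, the conditional MSE of that coordinate is therefore at least

$$\sigma^2-(1-p)(\sigma^2+s_m^2)+(1-p)s_m^2=p\sigma^2.$$

Averaging and summing over $m$ proves the claim. General families admit no such reduction to one dimension.

*3) The classical biased CRB.* Let $s=0$ and $\sigma=1$, and keep only the coordinate of largest magnitude. The Jacobian of the mean of $\hat s$ is $\mathrm E[\hat s x^T]=N^{-1}\mathrm E[\max_mx_m^2]\,I_N$. The trace of the biased CRB is thus of order $(\log N)^2/N$, even with the exact bias gradient. The MSE is of order $\log N$, and Theorem 3 below recovers this order.

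## IV. Sparse Vector Estimation

Let $s=A\theta$ with $A\in\mathbb R^{N\times M}$. Let $\Lambda_1,\dots,\Lambda_K\subseteq\{1,\dots,M\}$ be distinct candidate supports, and let $\theta$ be supported on one of them, denoted $\Lambda$. The model $S_k$ is spanned by the columns indexed by $\Lambda_k$. We assume that, for some $\kappa\ge1$,

$$\kappa^{-1}\|u\|^2\le\|Au\|^2\le\kappa\|u\|^2\quad\text{whenever }u\text{ is supported on some }\Lambda_j\cup\Lambda_k. \tag{7}$$

The usual restricted isometry condition implies (7), and $M$ may exceed $N$. Let $\hat\theta$ be the least squares estimate on $\Lambda_{\hat k}$, with the other coordinates set to zero. Define

$$\Psi=\sum_k\pi_k\Big(\|\theta_{\Lambda_k^c}\|^2+\sigma^2|\Lambda_k|+\sigma^2\log\frac1{\pi_k}\Big).$$

**Theorem 3.** There is a universal constant $c_0>0$ such that, under (7), for every GIC rule, every such $\theta$ and every $\sigma>0$,

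$$c_0\,\kappa^{-6}\,\Psi\ \le\ \mathrm E\|\hat\theta-\theta\|^2\ \le\ 4\kappa^2\,\Psi .$$

*Proof:* See Appendix D, which gives $c_0=10^{-9}$.

There is no additive remainder and no minimum signal strength. Errors on wrongly selected null parameters are included. When $A$ has orthonormal columns, the one step thresholding rule of [1] with threshold $c$ is the GIC rule over all supports with $\tau_k=c^2|\Lambda_k|$, so it is covered as well.

Theorem 3 also describes the threshold region. Under (7), the trace of the oracle CRB is within a factor $\kappa$ of $\sigma^2|\Lambda|$. For bounded $\kappa$, the MSE is at most of this order if and only if all three of the following hold:

- The expected energy of the missed coefficients is $O(\sigma^2|\Lambda|)$.
- The expected size of the selected support is $O(|\Lambda|)$.
- The entropy of the selected support is $O(|\Lambda|)$.

## V. Examples

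In this section $\sigma=1$, and the vectors $e_i,f_j$ are orthonormal.

### A. Example 1: Beating the oracle

Let $N=5$ and $\mu>1$. Take

$$S_1=\operatorname{span}(e_1,e_2),\qquad S_2=\operatorname{span}(e_1+e_3,e_4,e_5),$$

$$s=\mu e_1+\sqrt{\mu^2-1}\,e_2+\mu e_3,\qquad \tau_k=2\sqrt2\,\mu\,d_k .$$

Then $R_1=R_2=\mu^2+2$, so $\mathrm{MSE}-\min_kR_k=\mathrm E[\|P_{\hat k}w\|^2-d_{\hat k}]$.

Put $\nu=(e_2-e_3)/\sqrt2$ and $\xi=\nu^Tw$. The second criterion minus the first, divided by $2\sqrt2\mu$, tends to $\xi+1$ as $\mu\to\infty$. In the limit, model 2 is selected when $\xi<-1$. Moreover,

$$\mathrm E\big[\|P_kw\|^2-d_k\mid\xi\big]=\|P_k\nu\|^2(\xi^2-1),\qquad \|P_1\nu\|^2=\tfrac12,\quad\|P_2\nu\|^2=\tfrac14 .$$

Since $\mathrm E[(\xi^2-1)\mathbf 1_{\xi<-1}]=\phi(1)$, dominated convergence gives

$$\mathrm{MSE}-\min_kR_k\ \longrightarrow\ -\phi(1)/4<0 .$$

Thus a GIC rule can strictly outperform every fixed model, and Corollary 1 is false with constant one.

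### B. Example 2: The exponent in Theorem 1

Let $s=0$, $\lambda=\sqrt{2\log K}$ and $\eta^2=1/(8\lambda)$. Let $u_k$ be the unit vector along $e_0+\eta e_k$. Let $\hat s$ be the nearest point to $x$ on the union of the lines $f_k+\mathbb Ru_k$, $k=1,\dots,K$. The direction of the selected line is free.

The index $\hat k$ is uniform by symmetry. It maximizes $y_k+Q_k$, where $y_k=f_k^Tx$ and $Q_k=(u_k^Tx)^2/2$. With $x_k=e_k^Tx$, it follows that

$$Q_{\hat k}\le\max_k(y_k+2Q_k)-\max_ky_k\le2x_0^2+\max_k(y_k+2\eta^2x_k^2)-\max_ky_k .$$

The exponential moment at $\lambda$ gives $\mathrm E\max_k(y_k+2\eta^2x_k^2)\le\lambda+(\log\sqrt2)/\lambda$. Also, $\mathrm E\max_ky_k=\lambda-o(1)$ as $K\to\infty$. Hence $\mathrm{MSE}=1+2\,\mathrm EQ_{\hat k}\le5+o(1)$.

Now take $v=(2\lambda/\eta)(e_0+\eta e_{\hat k})$, so that $\mathrm E\|v\|^2\asymp\lambda^3$. The largest of the $K$ numbers $e_k^T(v+g)$, $k\ge1$, identifies $\hat k$ with probability tending to one. By Fano's inequality, $I(v;v+g)\asymp\lambda^2$. Therefore

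$$I(v;v+g)^a/(\mathrm E\|v\|^2)^{a-1}\asymp\lambda^{3-a},$$

and no version of (3) with $a<3$ can hold.

### C. Discussion

Both parts of Definition 2 matter. First, the rule must minimize a penalized residual. At $s=0$, keeping only the coordinate of *smallest* magnitude gives $D=1$, while the MSE tends to zero with $N$.

Second, it is not enough for the directions to be free locally. At $s=0$, projection onto the cube $[-\epsilon,\epsilon]^N$ leaves on average about $N\epsilon\sqrt{2/\pi}$ coordinates unconstrained when $\epsilon$ is small. Its MSE is at most $N\epsilon^2$. So (4) cannot follow from a count of degrees of freedom alone.

## VI. Conclusion

Least squares after selection by an information criterion pays at least a fixed fraction of the noise variance for each selected dimension, at every signal. The best fixed model is therefore a lower benchmark up to a universal constant, although not with constant one. For well-conditioned sparse models, the missed energy and the selection probabilities determine the order of the MSE.

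The results assume Gaussian noise, a penalty that does not depend on the data, and global minimization. The constants are not sharp, so the bounds identify orders of magnitude and are not numerical predictions. The best constant in Corollary 1 remains open. We also do not know whether $\mathrm{MSE}\ge D$ holds for all noncommuting families.

## Appendix A: Proof of Lemma 1

Let $F(x)=\min_u\{\|x-u\|^2+\mathrm{pen}(u)\}$. If $\mathrm{pen}(u_0)<\infty$, then

$$\|x-\hat s(x)\|^2\le F(x)\le\|x-u_0\|^2+\mathrm{pen}(u_0).$$

So all the expectations below are finite.

Write $\hat s=\hat s(z)$ and $P=P(z)$. The point $\hat s+P(z-\hat s)$ has no larger penalty than $\hat s$, so optimality forces

$$P(z-\hat s)=0. \tag{8}$$

Use $\hat s+P(y-z)$ as a candidate for the data $y$. By freeness and (8),

$$\begin{aligned}F(y)&\le\|z-\hat s+P^\perp(y-z)\|^2+\mathrm{pen}(\hat s)\\&=F(z)+\|y\|^2-\|z\|^2+2\hat s^T(z-y)-\|P(y-z)\|^2 .\end{aligned}$$

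Take expectations. Equality of the laws cancels the terms in $F$ and the squared norms of $y$ and $z$. It also gives $\mathrm E[c^T(z-y)]=0$. This proves (2). ∎

We record a consequence. Suppose that $y_+$ and $y_-$ both have the law of $z$. Put $\Delta=(y_+-y_-)/2$ and $\bar y=(y_++y_-)/2$. Averaging (2) over the two signs gives

$$[\![P\Delta]\!]^2+[\![P(z-\bar y)]\!]^2\le2\,\mathrm E[(\hat s-c)^T(z-\bar y)]. \tag{9}$$

In particular, by Cauchy-Schwarz,

$$[\![P\Delta]\!]^2\le2\,[\![\hat s-c]\!]\,[\![z-\bar y]\!]. \tag{10}$$

## Appendix B: Proof of Theorem 1

Definition 2 is preserved if we replace $x$ by $z=(x-s)/\sigma$, the estimator by $(\hat s-s)/\sigma$, and the penalty by $\mathrm{pen}(s+\sigma\,\cdot)/\sigma^2$. In this appendix and the next, we therefore take $s=0$ and $\sigma=1$.

We use two published results.

**Transport [16].** If $\mathrm{KL}(Q\|\gamma)<\infty$, there is a coupling of $z\sim Q$ and $y\sim\gamma$ with $[\![z-y]\!]^2\le2\,\mathrm{KL}(Q\|\gamma)$. For conditional laws, the couplings can be chosen measurably [20, Cor. 5.22]. We enlarge the probability space whenever a coupling is added.

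**Information and estimation [17].** For square-integrable $v$, put

$$J(t)=2I(v;\sqrt t\,v+g),\qquad \mathrm{mmse}(t)=[\![v-\mathrm E[v\mid\sqrt t\,v+g]]\!]^2 .$$

Then $J(t)=\int_0^t\mathrm{mmse}(u)\,du$, and $\mathrm{mmse}$ is nonincreasing. So $J$ is continuous, and

$$t\,\mathrm{mmse}(t)\le J(t)\le t\operatorname{Tr}\operatorname{Cov}(v). \tag{11}$$

We also use the Gaussian capacity bound $J(t)\le N\log(1+t[\![v]\!]^2/N)$.

For the proof of (6), we allow the data to be non-Gaussian. Let $z\sim Q$ be square-integrable with $h=\mathrm{KL}(Q\|\gamma)<\infty$. Let $P=P(z)$, and let $v$ be square-integrable with $Pv=v$.

**Lemma 2.** For each $T>0$, there are a vector $z_0\sim\gamma$ and a copy $(P',v')$ of $(P,v)$, independent of $z_0$, such that

$$[\![z-z_0]\!]^2\le J(T)+2h,\qquad[\![v-v']\!]^2\le2J(T)/T .$$

*Proof:* Let $u=\sqrt T\,v+g$. By data processing,

$$\mathrm E\,\mathrm{KL}\big(\mathrm{law}(z\mid u)\,\|\,\gamma\big)=I(z;u)+h\le J(T)/2+h .$$

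Apply the transport inequality conditionally on $u$. This gives a vector $z_0$ that satisfies the first bound. Its conditional law given $u$ is $\gamma$, so it is independent of $u$.

Using fresh randomness, draw $(P',v')$ from the conditional law of $(P,v)$ given $u$. This pair is independent of $z_0$. Given $u$, the vectors $v$ and $v'$ are independent and identically distributed. Hence $[\![v-v']\!]^2=2\,\mathrm{mmse}(T)$, and (11) gives the second bound. ∎

**Proposition 1.** Fix $c\in\mathbb R^N$, and put $r=[\![\hat s(z)-c]\!]$ and $\epsilon=\sqrt{2h}$. For all $t>0$,

$$J(t)^{3/2}\le\max\{112\,r,\ 400\,\epsilon\}\;t\,[\![v]\!]^2 . \tag{12}$$

*Proof:* We may assume that $J$ is not identically zero. By rescaling $v$ and $t$, we may also assume that $[\![v]\!]=1$.

*Step 1: Choice of scale.* The continuous function $J(t)/t^{2/3}$ tends to zero at both ends of $(0,\infty)$, so it attains its maximum. It suffices to prove (12) at a maximizer $t$. Write $J=J(t)$, and note that $0<J\le t$.

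Maximality gives $J(216t)\le36J$. Lemma 2 with $T=216t$ then yields

$$[\![z-z_0]\!]\le6\sqrt J+\epsilon,\qquad t\,[\![v-v']\!]^2\le J/3. \tag{13}$$

*Step 2: Two Gaussian vectors that differ along $v$.* Since $z_0$ and $v'$ are independent, the chain rule for relative entropy gives

$$\mathrm{KL}\big(\mathrm{law}(z_0\pm\sqrt t\,v')\,\|\,\gamma\big)=(t-J)/2 .$$

By transport, there are $y_\pm\sim\gamma$ with $[\![z_0\pm\sqrt t\,v'-y_\pm]\!]^2\le t-J$. Define $\Delta$ and $\bar y$ as in Appendix A. The parallelogram identity gives

$$[\![z_0-\bar y]\!]^2+[\![\sqrt t\,v'-\Delta]\!]^2\le t-J .$$

Put $\omega=[\![z_0-\bar y]\!]/\sqrt J$. Expanding the second square, we obtain

$$2\sqrt t\,\mathrm E[v'^T\Delta]\ge J(1+\omega^2)+[\![\Delta]\!]^2 .$$

By (13), $2\sqrt t\,\mathrm E[(v'-v)^T\Delta]\le J/3+[\![\Delta]\!]^2$. Also, $\mathrm E[v^T\Delta]=\mathrm E[v^TP\Delta]\le[\![P\Delta]\!]$. Together these give

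$$2\sqrt t\,[\![P\Delta]\!]\ge J\big(\tfrac23+\omega^2\big). \tag{14}$$

*Step 3: The coupling inequality.* By transport, choose $\tilde y_\pm\sim Q$ with $[\![\tilde y_\pm-y_\pm]\!]\le\epsilon$. Their half-difference and midpoint are within $\epsilon$ of $\Delta$ and $\bar y$ in the norm $[\![\cdot]\!]$. Apply (10) to this pair and use (13):

$$[\![P\Delta]\!]\le\epsilon+\Big(2r\big((6+\omega)\sqrt J+2\epsilon\big)\Big)^{1/2}. \tag{15}$$

If $J\le400\,\epsilon\sqrt t$, then $J^{3/2}\le J\sqrt t\le400\,\epsilon t$, as required.

Otherwise, $2\epsilon\sqrt t\le J/200$ and $2\epsilon\le\sqrt J/200$. Combining (14) with (15) and squaring gives

$$J^{3/2}(0.66+\omega^2)^2\le8rt\,(6.01+\omega).$$

For every $\omega\ge0$,

$$(0.66+\omega^2)^2\ge0.4356+1.32\,\omega^2\ge(6.01+\omega)/14 ,$$

where the last inequality holds because the difference is a quadratic with negative discriminant. Hence $J^{3/2}\le112\,rt$. ∎

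To obtain Theorem 1, take $Q=\gamma$, $c=\mathrm E\hat s$ and $t=1$. Square (12) and use $112^2/8=1568$. ∎

## Appendix C: Proof of Theorem 2

Let $v=Pg'$, so that $[\![v]\!]^2=\mathrm E\hat d$. Under any law of the data,

$$J(1)=2I(P,v;v+g)\ge2I(v;v+g\mid P)=(\log2)\,\mathrm E\hat d. \tag{16}$$

*Proof of (4).* Take $z\sim\gamma$ and $r^2=\mathrm{Var}$. We may assume $D>0$. Then $r>0$ by (12) and (16).

Fix $\alpha>0$ and put $T=\alpha^3\sqrt D/(112r)$. Proposition 1 gives

$$J(T)\le\alpha^2D,\qquad J(T)/T\le112\,r\sqrt D/\alpha .$$

Take $z_0,P',v'$ from Lemma 2, and define

$$y_\pm=P'^\perp z_0\pm v' .$$

Given $P'$, the vectors $z_0\sim\gamma$ and $v'\sim\mathcal N(0,P')$ are independent. Hence both $y_\pm$ have law $\gamma$. Here $\Delta=v'$ and $\bar y=P'^\perp z_0$, so

$$[\![z-\bar y]\!]\le[\![z-z_0]\!]+[\![P'z_0]\!]\le(\alpha+1)\sqrt D. \tag{17}$$

Since $P^\perp v=0$, we also have

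$$[\![P\Delta]\!]^2=D-[\![P^\perp(v'-v)]\!]^2\ge D-224\,r\sqrt D/\alpha. \tag{18}$$

Substituting (17) and (18) in (10) gives $\sqrt D\le r\,(224/\alpha+2\alpha+2)$. At $\alpha=\sqrt{112}$, the factor multiplying $r$ is below $44.4$. Since $44.4^2<1980$, this proves (4).

*Proof of (5).* The claim is immediate if $B\ge D$. It is also immediate if $B<D$ and $\mathrm{MSSE}\ge D-B$. In the remaining case, $B<D$, and (1) gives $r^2<D$.

By (8), $\hat s=Pz+P^\perp\hat s$, with $[\![Pz]\!]^2=\mathrm{MSSE}$ and $[\![P^\perp\hat s]\!]^2=B$. Use (9) with $c=0$, together with

$$2(Pz)^T(z-\bar y)-\|P(z-\bar y)\|^2\le\|Pz\|^2 .$$

This gives $[\![P\Delta]\!]^2\le\mathrm{MSSE}+2\sqrt B\,[\![z-\bar y]\!]$. By (17) and (18),

$$D-\mathrm{MSSE}\le224D/\alpha+2(\alpha+1)\sqrt{BD}.$$

The infimum of the right side over $\alpha>0$ is $2\sqrt{448}\,B^{1/4}D^{3/4}+2\sqrt{BD}$. Since $B<D$, this is at most $45B^{1/4}D^{3/4}$.

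*Proof of (6).* Let $Z$ be the expectation in (6). Let $Q$ have density $Z^{-1}\exp(10^{-6}\hat d-\|\hat s\|^2)$ with respect to $\gamma$. This density is bounded, so $Q$ has a finite second moment and a finite relative entropy $h$.

Apply (12) and (16) under $Q$, with $c=0$ and $t=1$. They give

$$(\log2)^3\,\mathrm E_Q\hat d\le320000\,\big(\mathrm E_Q\|\hat s\|^2+h\big).$$

Since $(\log2)^3>0.32$,

$$\log Z=10^{-6}\,\mathrm E_Q\hat d-\mathrm E_Q\|\hat s\|^2-h\le0 .\qquad∎$$

## Appendix D: Proof of Theorem 3

By scaling, take $\sigma=1$. Condition (7) gives

$$\kappa^{-1}\,\mathrm{MSE}\le\mathrm E\|\hat\theta-\theta\|^2\le\kappa\,\mathrm{MSE}. \tag{19}$$

*Upper bound.* By (7), $\|P_k^\perp s\|^2\le\kappa\|\theta_{\Lambda_k^c}\|^2$. Also, $\mathrm E\exp(\|P_kw\|^2/4)=2^{|\Lambda_k|/2}$. For $\pi_k>0$, Jensen's inequality therefore gives

$$\mathrm E\big[\|P_kw\|^2\mid\hat k=k\big]\le2|\Lambda_k|+4\log(1/\pi_k).$$

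Hence $\mathrm{MSE}\le4\kappa\Psi$, and (19) gives the upper bound.

*Lower bound.* We construct a vector in the selected model whose energy and information are both comparable to the support size plus the entropy.

Let $b_m=\mathbf 1\{m\in\Lambda_{\hat k}\}$ and $q_m=\Pr(b_m=1\mid b_1,\dots,b_{m-1})$. Put

$$L=\sum_m\mathrm E\big[q_m\log(e/q_m)\big].$$

Clearly $L\ge\mathrm E|\Lambda_{\hat k}|$. The binary entropy of $q$ is at most $q\log(e/q)$, so the chain rule also gives $L\ge\sum_k\pi_k\log(1/\pi_k)$. Unselected coordinates are estimated by zero, and therefore

$$\Psi\le\mathrm E\|\hat\theta-\theta\|^2+2L. \tag{20}$$

We may assume $L>0$. Let $\zeta_m$ be independent uniform signs, independent of the data. Set $\xi_m=4\zeta_m\sqrt{\log(e/q_m)}$ if $b_m=1$, and $\xi_m=0$ otherwise. Then $\mathrm E\|\xi\|^2=16L$.

Condition on $\xi_1,\dots,\xi_{m-1}$, and suppose that $q=q_m>0$. Then $\xi_m$ equals $0$ with probability $1-q$ and $\pm\lambda$ with probability $q/2$ each, where $\lambda^2=16\log(e/q)$. Write $\phi_a=\phi(\cdot-a)$. The conditional density of $\xi_m+g_m$ is

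$$p=(1-q)\phi_0+\tfrac q2(\phi_\lambda+\phi_{-\lambda}).$$

Since $\int\sqrt{\phi_a\phi_b}=e^{-(a-b)^2/8}$, subadditivity of the square root gives

$$\int\sqrt{\phi_\lambda p}\le(q/e)^2+\sqrt{q/2}\,\big(1+(q/e)^8\big)\le0.85\sqrt q .$$

By symmetry and Jensen's inequality, the mutual information between $\xi_m$ and $\xi_m+g_m$ under this conditioning is at least

$$q\,\mathrm{KL}(\phi_\lambda\|p)\ge-2q\log\int\sqrt{\phi_\lambda p}\ge0.3\,q\log(e/q).$$

The chain rule now yields

$$I(\xi;\xi+g)\ge\sum_mI(\xi_m;\xi_m+g_m\mid\xi_1,\dots,\xi_{m-1})\ge0.3L. \tag{21}$$

Let $v=A\xi$. Then $v\in S_{\hat k}$ and $\mathrm E\|v\|^2\le16\kappa L$. Put $u=v+g'$ and $I_0=I(v;u)=I(\xi;u)$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $u$. Both vectors have candidate supports, so (7) and (11) give

$$2\,\mathrm E\operatorname{Tr}\operatorname{Cov}(\xi\mid u)=[\![\xi-\xi']\!]^2\le\kappa\,[\![A\xi-A\xi']\!]^2\le4\kappa I_0 .$$

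Applying the upper bound in (11) conditionally on $u$, we get

$$I(\xi;\xi+g)\le I_0+I(\xi;\xi+g\mid u)\le I_0+\tfrac12\,\mathrm E\operatorname{Tr}\operatorname{Cov}(\xi\mid u)\le2\kappa I_0 .$$

With (21), this shows that $I_0\ge0.15L/\kappa$. Theorem 1 and (19) then give

$$\mathrm E\|\hat\theta-\theta\|^2\ge\frac{(0.15L/\kappa)^3}{1568\,\kappa\,(16\kappa L)^2}\ge8\cdot10^{-9}\,\kappa^{-6}L .$$

Substitution in (20) proves the lower bound with $c_0=10^{-9}$. ∎

## References

[1] E. Meir and T. Routtenberg, "Cramér-Rao bound for estimation after model selection and its application to sparse vector estimation," arXiv:1904.06837.

[2] S. Sando, A. Mitra, and P. Stoica, "On the Cramér-Rao bound for model-based spectral analysis," *IEEE Signal Process. Lett.*, vol. 9, pp. 68-71, 2002.

[3] P. Stoica and Y. Selén, "Model-order selection: a review of information criterion rules," *IEEE Signal Process. Mag.*, vol. 21, no. 4, pp. 36-47, 2004.

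[4] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, pp. 425-455, 1994.

[5] L. Birgé and P. Massart, "Gaussian model selection," *J. Eur. Math. Soc.*, vol. 3, pp. 203-268, 2001.

[6] L. Birgé and P. Massart, "Minimal penalties for Gaussian model selection," *Probab. Theory Related Fields*, vol. 138, pp. 33-73, 2007.

[7] R. Shibata, "An optimal selection of regression variables," *Biometrika*, vol. 68, pp. 45-54, 1981.

[8] K.-C. Li, "Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set," *Ann. Statist.*, vol. 15, pp. 958-975, 1987.

[9] N. Harel and T. Routtenberg, "Non-Bayesian post-model-selection estimation as estimation under model misspecification," arXiv:2308.11359.

[10] F. R. Mikkelsen and N. R. Hansen, "Degrees of freedom for piecewise Lipschitz estimators," arXiv:1601.03524.

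[11] R. J. Tibshirani and S. Rosset, "Excess optimism: How biased is the apparent error of an estimator tuned by SURE?" arXiv:1612.09415.

[12] S. Chatterjee, "A new perspective on least squares under convex constraint," *Ann. Statist.*, vol. 42, pp. 2340-2381, 2014.

[13] P. C. Bellec, "Optimistic lower bounds for convex regularized least-squares," arXiv:1703.01332.

[14] G. Kur and A. Rakhlin, "On the minimal error of empirical risk minimization," arXiv:2102.12066.

[15] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage," arXiv:1511.05219.

[16] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, pp. 587-600, 1996.

[17] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, pp. 1261-1282, 2005.

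[18] J. Liu, "Two-sided bounds for entropic optimal transport via a rate-distortion integral," arXiv:2604.14061.

[19] I. Zadik, "A Bayesian proof and interpretation of Talagrand's majorizing measure theorem," arXiv:2605.30321.

[20] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.
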